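# A SETH-tight bound for approximating sums of exponentials by max-linear programming

Claude

*Autonomous unpublished manuscript*

Write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. We study the minimization of $2^{x_1}+\dots+2^{x_n}$ subject to a solvable system $A\otimes x\oplus c=B\otimes x\oplus d$ of $m$ equations with rational entries and $c\ne d$. For every fixed rational $\rho>1$, a solution within a factor $\rho$ of the infimum can be found by solving $(\rho/(\rho-1))^{n+o(n)}$ max-linear programs. We prove that, under the strong exponential time hypothesis (SETH), no algorithm achieves a smaller base, even with an arbitrary pseudo-polynomial factor in its running time. The hard systems have up to $2^{\varepsilon n}$ equations, with $\varepsilon>0$ arbitrarily small. Both bounds also hold for minimizing the sum of non-negative variables when all entries are integers.

*Keywords:* max-linear programming; isotone objective function; exponential-time approximation; strong exponential time hypothesis.

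## 1. Problem formulation

Suppose that $n$ processors start at times $x_1,\dots,x_n$ and contribute to $m$ pairs of products. The two products of the $i$th pair are ready at times $\max(c_i,\max_j(a_{ij}+x_j))$ and $\max(d_i,\max_j(b_{ij}+x_j))$. In max-algebraic notation, these times agree for every pair exactly when

$$A\otimes x\oplus c=B\otimes x\oplus d. \tag{1}$$

Let $S\subseteq\mathbb R^n$ be the solution set. Butkovic & Aminu (2009) gave a pseudo-polynomial algorithm for the 'max-linear program' $\mathrm{MLP}^{\min}$, which is to minimize $f^T\otimes x=\max_j(f_j+x_j)$ over $S$. At the end of their paper, they showed that minimizing

$$E(x)=2^{x_1}+\dots+2^{x_n}$$

is NP-hard even for one-sided systems, and they suggested extending their results to isotone objective functions. We determine how far max-linear programming can be taken for $E$.

All entries are finite and rational. When they are written over their least common denominator, $K$ denotes the largest of that denominator and the absolute values of the numerators. We assume $S\neq\emptyset$ and $c\ne d$, since for $c=d$ the infimum of $E$ is zero. Put $E^{\min}=\inf_{x\in S}E(x)$. A '$\rho$-approximate solution' is an $x\in S$ with $E(x)\leqslant\rho E^{\min}$.

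SETH (Impagliazzo & Paturi, 2001) states that for every $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. All algorithms in this paper are deterministic.

**THEOREM 1.1** Fix a rational $\rho>1$ and let $\beta=\rho/(\rho-1)$.

(a) A $\rho$-approximate solution can be found by solving $\beta^{n+o(n)}$ instances of $\mathrm{MLP}^{\min}$ with constraints (1), in total time $\beta^{n+o(n)}(mK)^{O(1)}$.

(b) If SETH holds, then for no $\gamma<\beta$ can a $\rho$-approximate solution be found in time $\gamma^n(mnK)^{O(1)}$.

For instance, the optimal base under SETH is $11$ for $\rho=1.1$, $2$ for $\rho=2$ and $1.5$ for $\rho=3$. Part (b) is the main result. It applies to all algorithms, whether or not they use max-linear programs.

Max-linear programs reduce to mean payoff games (Akian *et al.*, 2012; Gaubert *et al.*, 2012). These games now have strongly polynomial algorithms; see Comin (2026), who refines an algorithm of OpenAI. Less is known about non-linear objective functions. Aminu & Butkovic (2012) developed heuristics, and Tsiamis & Maragos (2018) and Nishida (2025) proved NP-hardness of related problems by reduction from set covering. The reduction of Butkovic & Aminu (2009), combined with the hitting set bound of Cygan *et al.* (2016), excludes bases below $2$ under SETH for the exact minimization of $E$. We know of no earlier lower bound with an explicit base for approximating it.

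For monotone problems on subsets of an $n$-element set, Esmer *et al.* (2022, 2024) determined the optimal base for each approximation ratio. Their lower bounds concern algorithms that see the instance only through an oracle. Theorem 1.1 concerns explicitly given constraints and continuous variables.

Our proofs borrow several ideas. Part (a) combines weighted Chebyshev scalarization (Bowman, 1976) with blockwise greedy covering, as in Dantsin *et al.* (2002). The number $\ln\beta$ is the capacity of a channel with additive exponential noise (Verdú, 1996), and the codes of Section 5 imitate successive decoding in thin layers (Rimoldi & Urbanke, 1996). Encoding a witness so that a cheap solution leaves few candidates goes back at least to Umans (1999). Marx (2013) used perfect hashing to test short lists of candidates in a monotone circuit. Here every gate would count as a variable, so we cannot afford such a circuit. Section 4 replaces it with a max-linear system in a constant number of real variables.

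## 2. Max-algebraic prerequisites

We write $\mathbb N=\{0,1,\dots\}$ and $[p]=\{1,\dots,p\}$. The sum of the entries of a non-negative vector $u$ is $|u|$, and $u$ 'dominates' $y$ if $y\leqslant u$.

**THEOREM 2.1** (Cuninghame-Green & Butkovic, 2003; Butkovic & Aminu, 2009) Let $A,B,c,d$ and $f$ have integer entries of absolute value at most $K$, where $K\geqslant2$. In $O(mn(m+n)K)$ operations one can solve (1) or decide that $S=\emptyset$. If $S\ne\emptyset$ and $c\ne d$, then $\mathrm{MLP}^{\min}$ has an optimal solution, and one can be found in $O(mn(m+n)K\log K)$ operations.

Rational entries are handled by clearing denominators.

A 'max-linear inequality' has the form $\varphi(x)\leqslant\psi(x)$, where each side is the maximum of one or more terms $a$ or $a+x_j$. The numbers $a$ are its coefficients. If they are integers, then rounding every variable down preserves the inequality.

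**LEMMA 2.1** Let $W$ be a positive integer, and consider $m$ max-linear inequalities with coefficients in $[-W,W]$. Their solution set in $[0,W]^n$ is the solution set of a system (1) with $m+n+1$ equations and $c\ne d$. Every entry of this system is a given coefficient or one of $0,-1,W,-2W$.

*Proof.* The equation $\max(x_1,\dots,x_n,W)=\max(x_1-1,\dots,x_n-1,W)$ says that all $x_j\leqslant W$. Write each given inequality, and each inequality $0\leqslant x_j$, as $\varphi\oplus\psi=\psi$. Give every missing term the coefficient $-2W$. The added terms are at most $-W$, so the equations for $0\leqslant x_j$ keep their meaning. These equations also give $c\neq d$. On $[0,W]^n$ every original term is at least $-W$, so the added terms change none of the other equations. □

## 3. The algorithm

From now on, $\rho$ is fixed and $\beta=\rho/(\rho-1)$. Put

$$\omega=n+\lceil4\beta\rceil,\qquad \lambda=\rho\,(1+1/\omega)^{-2}.$$

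Then $\lambda>1$ and $\lambda=\rho-O(1/n)$, so $(\lambda/(\lambda-1))^n=O(\beta^n)$.

**LEMMA 3.1** In time $\beta^n2^{O(\sqrt n\log n)}$ one can list a set $\mathcal U\subseteq\mathbb N^n$ such that

(a) $|u|\leqslant\lambda(\omega^2+\omega)$ for every $u\in\mathcal U$;

(b) every $y\in\mathbb N^n$ with $|y|\leqslant\omega^2+\omega$ is dominated by a member of $\mathcal U$.

*Proof.* First consider $b\leqslant\lceil\sqrt n\rceil$ coordinates and an integer $\mu\leqslant\omega^2+\omega$. Let $\mu'=\lfloor\lambda\mu\rfloor$. Among the $u\in\mathbb N^b$ with $|u|=\mu'$, the proportion dominating a given $y\in\mathbb N^b$ with $|y|=\mu$ is

$$\binom{\mu'-\mu+b-1}{b-1}\Big/\binom{\mu'+b-1}{b-1}=\prod_{i=1}^{b-1}\Big(1-\frac{\mu}{\mu'+i}\Big)\geqslant(1-1/\lambda)^b .$$

Hence some $u$ dominates at least this proportion of any set of such vectors $y$. There are $n^{O(b)}$ vectors of each kind. Greedy selection therefore finds, in time $n^{O(b)}$, a family of $O(b\log n)(\lambda/(\lambda-1))^b$ vectors $u$ that together dominate all the $y$.

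Now split the coordinates into at most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$. There are $n^{O(\sqrt n)}$ lists of group totals with sum at most $\omega^2+\omega$. For each list, put the Cartesian product of the corresponding families into $\mathcal U$. □

**ALGORITHM 3.1** EXPMIN

Input: a system (1) with $S\ne\emptyset$ and $c\ne d$.

Output: a $\rho$-approximate solution.

1. List $\mathcal U$.
2. For every $u\in\mathcal U$ with positive entries, solve $\mathrm{MLP}^{\min}$ with $f_j=-\lceil\omega\log_2u_j\rceil/\omega$.
3. Return the optimal solution of a program whose optimal value is smallest.

*Proof of Theorem 1.1(a).* Every vector $f$ in Step 2 satisfies $u_j\leqslant2^{-f_j}\leqslant(1+1/\omega)u_j$. Hence $\sum_j2^{-f_j}\leqslant\rho\omega^2$.

Let $x\in S$ and $y_j=\lceil\omega^22^{x_j}/E(x)\rceil$. Then $y$ is positive and $|y|\leqslant\omega^2+\omega$, so some $u\in\mathcal U$ dominates $y$. The corresponding $f$ satisfies $2^{f^T\otimes x}\leqslant E(x)/\omega^2$. If the algorithm returns $\hat x$, obtained with the objective vector $\hat f$, then

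$$E(\hat x)\leqslant2^{\hat f^T\otimes\hat x}\sum_j2^{-\hat f_j}\leqslant\rho E(x).$$

This holds for every $x\in S$. The running time follows from Lemma 3.1 and Theorem 2.1. □

## 4. Excluding boxes by max-linear inequalities

An 'interval' is a non-empty set of consecutive integers. A 'box' in $[p]^T$ is a product $Q=\prod_{i=1}^T[\alpha_i,\alpha_i']$ of intervals. We want to express that some point avoids a given family of boxes, using a number of variables that does not depend on $p$.

Let $L\geqslant 1$. A family $\mathcal Q$ of boxes is '$L$-narrow' if sequences can be declared 'admissible', starting with the empty sequence, according to the following rule. Each admissible $(v_1,\dots,v_{i-1})$ with $i\leqslant T$ is given a possibly empty set $\Lambda\subseteq[p]$ of at most $L$ elements such that, for every interval $I\subseteq[p]\setminus\Lambda$, the box

$$\{v_1\}\times\dots\times\{v_{i-1}\}\times I\times[p]^{T-i}$$

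is contained in a member of $\mathcal Q$. The admissible extensions of the sequence are those with $v_i\in\Lambda$. In particular, there are at most $L^i$ admissible sequences of length $i$.

Let $D=2TL^T+2$ and take a real variable $h(g)$ for each $g\in\{0,\dots,D\}^T$. Call $g$ 'interior' if $g\in[D-1]^T$, and let $e_i$ be the $i$th unit vector. We impose

$$h(g)+1\leqslant h(g+e_i)\leqslant h(g)+p \tag{2}$$

whenever both points are in the grid. For all interior $g$, all $i$ and all $a\in[p]$, we impose

$$h(g)\leqslant\max\big(h(g-e_i)+a-1,\;h(g+e_i)-a\big). \tag{3}$$

With a box $Q=\prod_i[\alpha_i,\alpha_i']$ we associate the inequalities

$$h(g)\leqslant\max_i\max\big(h(g-e_i)+\alpha_i-1,\;h(g+e_i)-\alpha_i'-1\big)\qquad(g\text{ interior}). \tag{4}$$

**LEMMA 4.1**

(a) For $v\in[p]^T$, the function $h(g)=\sum_iv_ig_i$ satisfies (2) and (3), and it satisfies (4) whenever $v\notin Q$.

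(b) Let $\mathcal Q$ be $L$-narrow. If some real $h$ satisfies (2), (3) and, for every $Q\in\mathcal Q$, (4), then some $v\in[p]^T$ lies in no member of $\mathcal Q$.

*Proof.* Part (a) follows by substitution.

For (b), round $h$ down, so that its values are integers. For interior $g$, let

$$s_i^-(g)=h(g)-h(g-e_i),\qquad s_i^+(g)=h(g+e_i)-h(g).$$

These slopes lie in $[p]$ by (2). Taking $a=s_i^-(g)$ in (3) gives $s_i^-(g)\leqslant s_i^+(g)$. Thus $\partial(g)=\prod_i[s_i^-(g),s_i^+(g)]$ is a box, and (4) says that $\partial(g)\not\subseteq Q$. It suffices to find a $g$ for which $\partial(g)$ is a single point.

Call an interior $g$ '$i$-good' if the first $i$ factors of $\partial(g)$ are singletons forming an admissible sequence. Every interior point is $0$-good. If $g$ is $(i-1)$-good, then the $i$th factor of $\partial(g)$ meets the set $\Lambda$ of its sequence, since otherwise $\partial(g)$ would be contained in a member of $\mathcal Q$. So either $g$ is $i$-good, or this factor has more than one element and contains the last entry of an admissible sequence of length $i$.

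Along an interior grid line in direction $i$, the $i$th factors are $[s_0,s_1],[s_1,s_2],\dots$ with $s_0\leqslant s_1\leqslant\cdots$. A given integer belongs to at most two of those that have more than one element. Hence at most $2L^i$ points of the line are $(i-1)$-good but not $i$-good. Summing over the lines and over $i$, the number of interior points that are not $T$-good is at most

$$2TL^T(D-1)^{T-1}<(D-1)^T.$$

So a $T$-good point exists. □

Narrowness cannot be omitted. For $T=1$ and $p\geqslant D$, the boxes $\{1\},\dots,\{p\}$ cover $[p]$, yet the function with slopes $1,2,\dots,D$ satisfies all the inequalities.

## 5. The codes

We will encode a truth assignment as a sum of many non-negative vectors. Given any $U$ of small enough total, most of the summands can then be decoded in turn, each from a small part of $U$ and with boundedly many candidates.

Fix $\kappa$ with $0<\kappa<\ln\beta$. The following constants depend only on $\rho$ and $\kappa$.

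Choose a rational $\tau\in(\kappa,\ln\beta)$, so that $1-e^{-\tau}<1/\rho$. Choose a rational $\delta\in(0,1/4)$ with

$$(1-\delta)(1-3\delta)\tau>\kappa,\qquad\frac{1-e^{-\tau}}{1-\delta}<\frac1\rho, \tag{5}$$

and let $s=\lceil9/\delta^3\rceil$. Choose an integer $J\geqslant2$ such that $R=\tau J$ is an integer and $\theta=1-(1-\delta)/J$ satisfies $\theta^R\geqslant e^{-\tau}$. This is possible because $\theta^{\tau J}\to e^{-\tau(1-\delta)}$ as $J\to\infty$.

Let $\sigma_r=\sigma\theta^{r-1}$ for $r\in[R]$. Then $J^{-1}\sum_r\sigma_r=\sigma(1-\theta^R)/(1-\delta)$. By (5), we can choose the positive integer $\sigma$ so that every $\sigma_r$ is an integer with $\sigma_r-1\geqslant\sigma_re^{-\delta/2}$, and

$$\rho\Big(3+\frac1J\sum_{r=1}^R\sigma_r\Big)\leqslant\sigma-1. \tag{6}$$

Two further integers are used: a constant $G\geqslant s$, to be fixed in Section 6, and a parameter $w\to\infty$. Take $G$ 'blocks' of $b$ coordinates each, and put

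$$b=Jw\binom{G-1}{s-1},\qquad n_0=Gb=Jsw\binom Gs,\qquad M=\sigma n_0 .$$

A 'packet' $\pi$ consists of a 'round' $r\in[R]$ and a set of $s$ blocks. Let $P_\pi$ be the set of its $sb$ coordinates. There are $t=R\binom Gs$ packets, and $tsw=\tau n_0$. Order them so that earlier rounds come first.

A 'word' of a packet $\pi$ of round $r$ is a vector in $\mathbb N^{P_\pi}$ whose entries sum to $\sigma_rw$ on each of its blocks. Words are extended by zeros when they are added. One word from each packet of round $r$ gives the total $\sigma_rn_0/J$.

Let $\Omega_\pi=\{u\in\mathbb N^{P_\pi};\,|u|\leqslant M\}$. This set contains all words of $\pi$ and has $Z=\binom{M+sb}{sb}$ elements. Call $u\in\Omega_\pi$ 'thin' if its means $\bar u_1,\dots,\bar u_s$ on the blocks of $\pi$ satisfy

$$\prod_{i=1}^s(\bar u_i/\sigma_r)\leqslant(1+\delta)^s.$$

Finally, choose a prime $p$ with $\frac14e^{(1-3\delta)sw}\leqslant p\leqslant e^{(1-3\delta)sw}$.

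**LEMMA 5.1** There is an integer $L\geqslant1$, independent of $w$, such that the following holds for all large $w$. Each packet $\pi$ has words $y_\pi(a)$, $a\in[p]$, such that every thin $u\in\Omega_\pi$ dominates $y_\pi(a)$ for at most $L$ values of $a$. These words can be found in time polynomial in $Z$ and $p$.

*Proof.* Let $\pi$ belong to round $r$. Generate a random word independently on each block as follows. Choose $w$ positions $j_1,\dots,j_w$ in the block, uniformly and independently. Choose a uniformly random composition of $\sigma_rw$ into $w$ positive parts, and add the $l$th part at position $j_l$.

Given the positions, at most $\prod_lu_{j_l}$ compositions produce a vector dominated by $u$. On the $i$th block, the expectation of this product is $\bar u_i^{\,w}$. Using $w!\leqslant ew(w/e)^w$, the number of compositions is

$$\frac1{\sigma_r}\binom{\sigma_rw}{w}\geqslant\frac{((\sigma_r-1)e)^w}{e\sigma_rw}\geqslant(\sigma_re^{1-\delta})^w$$

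for large $w$. Hence a thin $u$ dominates the random word with probability at most

$$(1+\delta)^{sw}e^{-(1-\delta)sw}\leqslant e^{-(1-2\delta)sw}.$$

Take an integer $\zeta$ between $\frac12e^{\delta sw}$ and $e^{\delta sw}$. Choose the $p$ words one at a time, each time minimizing

$$\Phi=\sum_{u\text{ thin}}\zeta^{\,\chi(u)},$$

where $\chi(u)$ counts the chosen words dominated by $u$, with multiplicity. Initially $\Phi\leqslant Z$. A random word multiplies $\Phi$ in expectation by at most $1+\zeta e^{-(1-2\delta)sw}\leqslant1+1/p$, so the best word does no worse. At the end $\Phi\leqslant eZ$, and hence $\chi(u)\leqslant\ln(eZ)/\ln\zeta$ for every thin $u$. This is bounded because $\ln Z\leqslant M+sb=O(w)$. □

A vector of total at most $M$ may be spread unevenly over the blocks. The next lemma shows that this spoils few packets.

**LEMMA 5.2** For every $U\in\mathbb N^{n_0}$ with $|U|\leqslant M$ there is a set $\Pi$ of at least $(1-\delta)t$ packets with the following property. Let $\pi\in\Pi$, and let $Y$ be a sum of one word from each member of $\Pi$ preceding $\pi$. If $Y\leqslant U$, then the restriction of $U-Y$ to $P_\pi$ is thin.

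*Proof.* We select at least a fraction $1-\delta$ of the packets of each round. Suppose that this has been done for the rounds before $r$. The 'balance' of a block is the total of $U$ on it, minus $\sigma_{r'}w$ for each selected packet of a round $r'<r$ that contains it. The balances do not depend on any choice of words, and their sum is at most

$$M-(1-\delta)\frac{n_0}J\sum_{r'<r}\sigma_{r'}=\sigma_rn_0 .$$

If some balance is negative, then $Y\leqslant U$ cannot hold in round $r$, and we select all packets of this round.

Otherwise, let $\eta_1,\dots,\eta_G\geqslant0$ be the balances divided by $b\sigma_r$. Their mean is at most $1$. For a uniformly random set of $s$ blocks, the mean of $\sqrt{\eta_i}$ over the set has expectation at most $1$ and variance at most $1/s$. By Chebyshev's inequality, it exceeds $1+\delta/3$ with probability at most $9/(s\delta^2)\leqslant\delta$.

Select the packets for which this mean is at most $1+\delta/3$. For each of them, the inequality of arithmetic and geometric means gives

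$$\prod_i\eta_i\leqslant(1+\delta/3)^{2s}\leqslant(1+\delta)^s,$$

the product being over the blocks of the packet. The total of $U-Y$ on a block is at most its balance, so the restriction is thin. □

## 6. The lower bound

**THEOREM 6.1** Fix $0<\kappa<\ln\beta$, $\varepsilon>0$ and $k\geqslant3$. For all large $\nu$, a $k$-CNF formula in $\nu$ variables can be transformed in time $O(2^{\varepsilon\nu})$ into a system (1) and an integer $M=O(\nu)$ such that

(a) $S\neq\emptyset$, $c\neq d$, $n=\nu\ln2/\kappa+O(1)$ and $m,K=O(2^{\varepsilon\nu})$;

(b) if the formula is satisfiable, then $\rho E^{\min}\leqslant M-1$;

(c) if it is unsatisfiable, then $E>M$ everywhere on $S$.

*Proof.* Use the construction of Section 5, with $w$ chosen so that $0\leqslant n_0-\nu\ln2/\kappa=O(1)$. Let $t_0=\lceil(1-\delta)t\rceil$. For large $\nu$ we have $p>t$ and, by (5),

$$t_0\lfloor\log_2p\rfloor\geqslant(1-\delta)(1-3\delta)\tau n_0/\ln2-O(1)\geqslant\nu .$$

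Identify $[p]$ with $\mathbb F_p$. A 'message' is an element of $\mathbb F_p^{t_0}$. Split the Boolean variables into $t_0$ groups of size at most $\lfloor\log_2p\rfloor$, and fix a map from $\mathbb F_p$ onto the assignments of each group. Every message then represents an assignment, and every assignment is represented.

Regard a message as the coefficient vector of a polynomial, and evaluate it at $t$ distinct points, one for each packet. This gives symbols $a_\pi\in\mathbb F_p$. By interpolation, any $t_0$ of these symbols determine the message linearly.

*The boxes.* Carry out the following construction for every set $\Pi$ of at least $t_0$ packets. The number of such sets is constant.

We use $T=|\Pi|+t_0^2$ coordinates with values in $[p]$. The first $|\Pi|$ stand for the symbols $a_\pi$, $\pi\in\Pi$, in order. Each of the $t_0$ message entries is a fixed linear combination of the first $t_0$ of these symbols. The remaining coordinates stand for the successive partial sums of those combinations. Thus each of them is a prescribed function of at most two earlier coordinates, and the completed sums stand for the message.

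Every box will have a 'guard' $(P,u)$, where $\emptyset\ne P\subseteq[n_0]$ and $u\in\{0,\dots,M\}^P$. The guard 'applies' to $U\in\mathbb N^{n_0}$ if $U_j\leqslant u_j$ for all $j\in P$. There are three kinds of boxes. Coordinates that are not mentioned range over $[p]$.

1. Let $\pi\in\Pi$. Its 'neighbours' are the earlier members of $\Pi$ that share a block with it. For each $u\in\Omega_\pi$ and each choice of symbols $a_{\pi'}$ for the neighbours $\pi'$, put
$$\Lambda=\Big\{a\in[p];\ y_\pi(a)+\sum_{\pi'}y_{\pi'}(a_{\pi'})\leqslant u\text{ on }P_\pi\Big\}.$$
For each interval $I\subseteq[p]\setminus\Lambda$, take the box in which the neighbours have these symbols and $a_\pi\in I$. Its guard is $(P_\pi,u)$.
2. For each partial sum, each choice of values of its at most two arguments and each interval $I$ that omits the prescribed result, take the box in which the arguments have these values and the partial sum lies in $I$.
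3. For each clause and each choice of values of its at most $k$ relevant message entries that falsifies it, take the box that fixes these values.

Boxes of the last two kinds have the guard $(\{1\},M)$.

*Claim 1.* If the formula is satisfiable, there is a $Y\in\mathbb N^{n_0}$ with $|Y|=(n_0/J)\sum_r\sigma_r$ such that, for every $\Pi$, some $v\in[p]^T$ avoids all boxes whose guards apply to $Y$.

Take a message representing a satisfying assignment, and let $Y=\sum_\pi y_\pi(a_\pi)$, summed over all packets. Let $v$ consist of the true symbols and partial sums. It avoids all boxes of the last two kinds. If a guard $(P_\pi,u)$ applies to $Y$, then $a_\pi$ belongs to the set $\Lambda$ defined by $u$ and the true symbols of the neighbours. So $v$ also avoids the boxes of the first kind with that guard.

*Claim 2.* If $U\in\mathbb N^{n_0}$ and $|U|\leqslant M$, then for some $\Pi$ the boxes whose guards apply to $U$ form an $L$-narrow family that includes all boxes of the third kind.

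Take $\Pi$ from Lemma 5.2. The guard $(\{1\},M)$ applies to $U$. For the coordinate $a_\pi$, use the set $\Lambda$ above, with $u$ the restriction of $U$ to $P_\pi$. By induction, the words specified by an admissible sequence have sum at most $U$. Lemmas 5.2 and 5.1 therefore give $|\Lambda|\leqslant L$. For a partial sum, let $\Lambda$ consist of the prescribed result. The boxes of the first two kinds supply the required containments.

*The system.* For each $\Pi$, take the grid of Section 4 with its own $T$ and $D$. Let $H$ be the largest of the numbers $TDp$, and put

$$N=(H+2)(M+2),\qquad \xi_l=\lceil N\log_2(l+1)\rceil/N\quad(0\leqslant l\leqslant M+1).$$

Since $2^a\leqslant1+a$ for $0\leqslant a\leqslant1$, we have

$$l+1\leqslant2^{\xi_l}\leqslant l+2,\qquad N(\xi_{l+1}-\xi_l)\geqslant H+1\qquad(0\leqslant l\leqslant M). \tag{7}$$

The variables are $x_1,\dots,x_{n_0}$, together with a variable $z_\Pi(g)$ for each $\Pi$ and each grid point $g$. Thus $n=n_0+O(1)$. Impose (2) and (3) on $h_\Pi=Nz_\Pi$. For every box with guard $(P,u)$, impose (4) on $h_\Pi$, with the additional terms

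$$H+N(x_j-\xi_{u_j+1})\qquad(j\in P) \tag{8}$$

included in the maximum on the right.

After division by $N$, these are max-linear inequalities. Their coefficients are multiples of $1/N$ with absolute value at most $W=\lceil\xi_{M+1}\rceil+1$. Lemma 2.1 converts them into a system (1) with $c\neq d$, in which all variables are confined to $[0,W]$.

This system is solvable. Take every $x_j=\xi_{M+1}$ and $h_\Pi(g)=\sum_ig_i$. Then (2) and (3) hold, and every term (8) is at least $H\geqslant h_\Pi(g)$.

*Proof of (b).* With $Y$ and $v$ from Claim 1, set $x_j=\xi_{Y_j}$ and $h_\Pi(g)=\sum_iv_ig_i\in[0,H]$. Here $Y_j\leqslant M$ by (6). If a guard applies to $Y$, its inequalities hold by Lemma 4.1(a). If it does not apply, some term (8) is at least $H$, and they hold again. Every $z_\Pi(g)$ is at most $1$. So, by (7) and (6), for large $\nu$ this solution satisfies

$$\rho E\leqslant\rho\big(|Y|+2n_0+O(1)\big)\leqslant\rho(|Y|+3n_0)\leqslant M-n_0 .$$

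*Proof of (c).* Suppose that some solution has $E\leqslant M$. Let $U_j$ be the least $l$ with $x_j\leqslant\xi_l$. By (7), $U_j$ exists and $U_j\leqslant2^{x_j}$, so $|U|\leqslant M$. Take $\Pi$ from Claim 2.

If a guard applies to $U$, then by (7) all its terms (8) are negative, whereas $h_\Pi\geqslant0$. Hence $h_\Pi$ satisfies (4) for every box of an $L$-narrow family. By Lemma 4.1(b), some point avoids this family, and in particular all boxes of the third kind. Its message entries represent a satisfying assignment.

*The size.* It remains to choose $G$. Since $b=n_0/G$,

$$Z\leqslant\big(e(1+\sigma G/s)\big)^{sn_0/G},\qquad p\leqslant e^{sn_0/G}.$$

A packet has at most $sR\binom{G-1}{s-1}$ neighbours, and $p\leqslant e^{sw}$. So the number of choices of symbols for its neighbours is at most $e^{s^2\tau n_0/G}$.

There are at most $p^2$ intervals and $O(\nu^k)$ distinct clauses. Each box yields a constant number of inequalities, and $K=O(NW)=O(p\nu\log\nu)$. Consequently $m$, $K$ and the construction time, including that of Lemma 5.1, are at most

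$$\nu^{O(1)}\exp(C\nu\ln G/G).$$

Here $C$ depends on $\rho,\kappa$ and $k$, but not on $G$. Taking $G$ large enough proves (a). □

*Proof of Theorem 1.1(b).* Suppose that $\rho$-approximate solutions can be found in time $O(\gamma^n(mnK)^{C})$. We may assume $1<\gamma<\beta$. Choose $\kappa\in(\ln\gamma,\ln\beta)$, and then $\varepsilon>0$ such that

$$\alpha=\ln\gamma/\kappa+(2C+2)\varepsilon<1 .$$

Given a $k$-CNF formula, apply the algorithm to the system of Theorem 6.1. The returned solution has $E\leqslant M-1$ if the formula is satisfiable and $E>M$ otherwise. Evaluating $E$ to within $1/4$ distinguishes the two cases. The total time is $O(2^{\alpha\nu})$, and $\alpha$ does not depend on $k$. This contradicts SETH. □

## 7. The integer case

The proof above needs rational entries to produce the finely spaced thresholds $\xi_l$. We do not claim the same lower bound for $E$ with integer entries. For the total starting time, however, integers suffice.

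**THEOREM 7.1** Consider minimizing $x_1+\dots+x_n$ over the non-negative solutions of (1), where all entries are integers and such a solution exists. For fixed rational $\rho>1$, a solution within a factor $\rho$ of the optimum can be found in time $\beta^{n+o(n)}(mK)^{O(1)}$. If SETH holds, then for no $\gamma<\beta$ can one be found in time $\gamma^n(mnK)^{O(1)}$.

*Proof.* Rounding down shows that there is an integer optimal solution $x^*$. We first check that $V^*=|x^*|\leqslant2nK$. If a non-negative solution has largest entry above $2K$, then it satisfies $A\otimes x=B\otimes x$. Shift it so that its largest entry is $2K$. Both sides of every equation are still at least $K$, so the shifted vector solves (1). It remains a solution when its negative entries are replaced by zero.

For $V=0,1,\dots,2nK$ in turn, and for every $u\in\mathcal U$, search for a solution with

$$0\leqslant x_j\leqslant\lfloor Vu_j/\omega^2\rfloor\qquad(j=1,\dots,n),$$

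using Lemma 2.1 and Theorem 2.1. Return the first solution found. If $V^*=0$, the search succeeds at once. Otherwise some $u\in\mathcal U$ dominates the vector with entries $\lceil\omega^2x_j^*/V^*\rceil$, so the search succeeds with $V\leqslant V^*$. The returned sum is at most $V\lambda(1+1/\omega)\leqslant\rho V^*$.

For the lower bound, repeat the proof of Theorem 6.1 with $\xi_l=l$. The second inequality of (7) still holds. A satisfiable formula gives a solution whose sum is at most $|Y|+O(1)\leqslant(M-n_0)/\rho$. Conversely, a solution with sum at most $M-n_0$ has $U_j=\lceil x_j\rceil$ and $|U|\leqslant M$, so the formula is satisfiable.

Multiplying all entries and variables by $N$ makes the entries integers, with $K=O(MN)$, and preserves ratios. The rest of the argument is unchanged. □

## 8. The one-sided case

For a solvable one-sided system $A\otimes x=d$, put $\bar x_j=\min_i(d_i-a_{ij})$. A vector $x$ is a solution exactly when $x\leqslant\bar x$ and every equation is attained by some $j$ with $x_j=\bar x_j$ (Butkovic & Aminu, 2009, Theorem 7.1). All other variables can be made arbitrarily small. Enumerating the sets of indices with $x_j=\bar x_j$ therefore gives a $\rho$-approximate solution in time $2^n(mnK)^{O(1)}$ for every fixed $\rho>1$.

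Since $\beta>2$ for $\rho<2$, and $\beta\to\infty$ as $\rho\to1$, Theorem 1.1 has the following consequence.

**COROLLARY 8.1** Assume SETH. For every rational $\rho\in(1,2)$, approximating $E^{\min}$ within $\rho$ requires a strictly larger base under two-sided constraints than under one-sided constraints. Under two-sided constraints, no single base suffices for all $\rho>1$.

Our hard systems have exponentially many equations, although with an arbitrarily small exponent. We leave open whether the base $\rho/(\rho-1)$ remains optimal when $m$ is polynomial in $n$.
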